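# Optimal Data Compression for Matrix Regression and Its Application to Similarity Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A bilinear similarity can be learned from the matrix regression $\min_M\|AMB^\top-Y\|_F$, where the target $Y$ is $n\times n$ and the data have rank $r$. Qian et al. (2015) compress this problem to size $m\times m$ with two Gaussian matrices. They state a spectral error of order $(r\log r/m)^{1/4}$, relative to the spectral norm of the residual $R$. We show that this statement fails for large $n$, and we determine the best possible error, with its leading constant, in every norm and for arbitrarily conditioned data.

For $m\gg r$, the average of $T$ compressed solutions has expected error at most $(1+o(1))\,\gamma\sqrt{(\|R\|_F^2+2m\|R\|_2^2)/(Tm^2)}$, where $\gamma$ is an explicit Gaussian mean. Conversely, every method that uses $k$ oblivious linear measurements of $Y$ can be forced to have error at least $(1-o(1))\,\gamma\|R\|_F/\sqrt k$. This holds near every prescribed residual spectrum whose stable rank is large compared with $r+\sqrt k$. We also find the optimal error of a single two-sided sketch, which averaging can beat by an unbounded factor at equal storage.

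## 1 Introduction

Ranking and retrieval systems often score a pair of examples by a bilinear form $\mathbf x_i^\top M\mathbf x_j$. Qian et al. (2015) learn $M$ from all pairs of $n$ examples by solving problems of the form

$$\min_M\|AMB^\top-Y\|_F^2,\tag{1}$$

where $A,B\in\mathbb R^{n\times d}$ have rank $r$ and $Y\in\mathbb R^{n\times n}$ holds the target similarities. The minimum-norm solution is $M=A^\dagger Y(B^\dagger)^\top$, with residual $R=Y-AMB^\top$.

To avoid storing $Y$, they draw independent Gaussian matrices $S_1,S_2\in\mathbb R^{n\times m}$ and compute

$$\hat M=(S_1^\top A)^\dagger\,(S_1^\top YS_2)\,(B^\top S_2)^\dagger.\tag{2}$$

Their main theorem states that, with probability $1-\delta$,

$$\|\hat M-M\|_2\le O(\sqrt\varepsilon)\,\|A^\dagger\|_2\|B^\dagger\|_2\|R\|_2\tag{3}$$

once $m$ is of order $r\log(r/\delta)/\varepsilon^2$.

There are two difficulties with this bound. When the stable rank $\rho=\|R\|_F^2/\|R\|_2^2$ is small, it is far from tight. When $\rho$ is very large, it is false (Remark 1). Later work gives the correct order of the spectral error for one-sided regression, and exact constants for the Frobenius error. To our knowledge, it does not determine the best accuracy that a given amount of compressed data allows in (1).

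In this paper we determine that accuracy. Our contributions are the following.

- We bound the moments of the error of (2), and of its averaged version, in every norm and with the optimal leading constant (Theorem 1). When $\rho\le m$, this improves $\sqrt\varepsilon$ in (3) to $\varepsilon$ and removes the factor $\log r$.
- We prove a matching lower bound against all oblivious linear sketches and all decoders (Theorem 2). It holds even if the singular values of the residual are known in advance up to a small tolerance. It also shows that no other oblivious linear sketch of size independent of $n$ can achieve (3).
- We find the minimax errors of general and of two-sided sketches up to a factor $1+o(1)$ (Theorem 3). When $\rho$ is of order $r$, averaging lowers the storage for spectral accuracy $\varepsilon$ from order $r^2/\varepsilon^4$ to the optimal order $r^2/\varepsilon^2$.

## 2 Related Work

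### Randomized Matrix Regression

For problem (1), Ye et al. (2016, 2019) bound the relative error of the Frobenius objective. Tropp et al. (2019) decompose the error of (2) and compute its mean squared Frobenius norm for orthonormal $A,B$. Our upper bound starts from their decomposition.

Cohen, Nelson and Woodruff (2016) give spectral bounds for sketched products and one-sided regression in terms of stable rank. Applying their bound on each side leads to the order of magnitude in (5) below for $T=1$, so we do not regard that order as new. Averaging sketched solutions is also a known idea (Wang, Gittens and Mahoney 2017; Bartan and Pilanci 2020). What is new in Theorem 1 is the sharp constant, uniformly over all norms and all conditioning.

### Lower Bounds for Sketching

Sridhar, Pilanci and Özgür (2020) bound the error of arbitrary estimators built on a Gaussian sketch. Epperly and Webber (2026) find the exactly minimax embedding for the sketch-and-solve estimator. Both results concern one-sided regression with squared error, and each fixes either the sketch or the estimator. We fix neither, and we allow any norm.

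For general linear sketches, Li and Woodruff (2016) and Yang (2026) prove lower bounds on estimating matrix norms. Yang uses Haar singular vectors, Gaussian smoothing and Fisher information, as we do.

Our argument follows the pattern of the Hájek–Le Cam local minimax theorem. It borrows infinitesimal rotations from Chatterjee and Meckes (2008) and Meckes and Meckes (2017). The passage from a Stein kernel to Fisher information is that of Nourdin, Peccati and Swan (2014) and Ledoux, Nourdin and Peccati (2015). We add two ingredients. One divides each measurement between left and right rotations, which allows up to $o(\rho^2)$ arbitrary measurements. The other turns closeness in Fisher information into a sharp risk bound in any norm.

## 3 Our Approach

### Averaged Regression on Compressed Data

Write $A=UD_A$ and $B=VD_B$, where $U,V\in\mathbb R^{n\times r}$ have orthonormal columns and $D_A,D_B\in\mathbb R^{r\times d}$ have full row rank. Fix **any** norm $\|\cdot\|$ on $\mathbb R^{d\times d}$. For a standard Gaussian $G\in\mathbb R^{r\times r}$, define

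$$\mathcal M(X)=D_A^\dagger X(D_B^\dagger)^\top,\qquad \gamma_p=(\mathbb E\|\mathcal M(G)\|^p)^{1/p},\qquad\gamma=\gamma_1 .$$

For the spectral norm,

$$\gamma\le\|A^\dagger\|_F\|B^\dagger\|_2+\|A^\dagger\|_2\|B^\dagger\|_F\le2\sqrt r\,\|A^\dagger\|_2\|B^\dagger\|_2 .$$

Throughout, $C$ is a sufficiently large absolute constant whose value may change.

> **Algorithm 1: Averaged Randomized Regression**
>
> 1. **Input:** $A,B,Y$, width $m$, number of copies $T$.
> 2. For $t=1,\dots,T$, draw independent standard Gaussian $S_{1t},S_{2t}\in\mathbb R^{n\times m}$ and compute $\hat M_t$ by (2).
> 3. **Return** $\bar M=\frac1T\sum_t\hat M_t$.

The algorithm takes $k=Tm^2$ linear measurements of $Y$. Since (2) does not depend on the scaling of $S_1,S_2$, the case $T=1$ is the estimator of Qian et al.

**Theorem 1.** *Let $p\ge1$, $T\ge1$ and $m\ge C(r+p)$. Then*

$$(\mathbb E\|\bar M-M\|^p)^{1/p}\le\Big(1+C\sqrt{\tfrac{r+p}m}\Big)\,\gamma_p\,\sqrt{\frac{\|R\|_F^2+2m\|R\|_2^2}{Tm^2}}.\tag{4}$$

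*In particular, let $r_\delta=r+\log(1/\delta)$ and $m\ge Cr_\delta$. With probability at least $1-\delta$,*

$$\|\bar M-M\|_2\le C\sqrt{\frac{r_\delta(m+\rho)}{Tm^2}}\;\|A^\dagger\|_2\|B^\dagger\|_2\|R\|_2.\tag{5}$$

**Remark 1.** The dependence on $\rho$ cannot be dropped. Take $d=r=1$, $A=B=\mathbf e_1$ and $Y=I_n$, so that $\|R\|_2=1$. By (6) below,
$$\hat M-M=\frac{\langle z_1,z_2\rangle}{\|g_1\|_2\|g_2\|_2}$$
for independent standard Gaussian $z_i\in\mathbb R^{n-1}$ and $g_i\in\mathbb R^m$. For fixed $m$, its absolute value tends to infinity in probability as $n\to\infty$, contradicting (3). The proof of (3) uses $\|U^\top SS^\top\|_2\le1+\varepsilon$ for normalized $S$, but this norm is about $\sqrt{n/m}$ when $n\gg m$.

**Remark 2.** For $T=1$ and $m\ge Cr_\delta/\varepsilon^2$, the factor in (5) is $O(\varepsilon\sqrt{1+\rho/m})$. This recovers (3) when $\rho\le m/\varepsilon$ and improves it to $O(\varepsilon)$ when $\rho\le m$. If $Y$ is the zero-one label matrix of a dataset with $c$ classes, then $\rho\le\operatorname{rank}R\le2c$, whatever the value of $n$. For any target, accuracy $\varepsilon$ is reached with subproblems of width $m=O(r_\delta)$ and a total of $k=O(r_\delta(r_\delta+\rho)/\varepsilon^2)$ measurements.

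### Limits of Data Compression

Fix $n,D_A,D_B$ and the norm. An *instance* is a triple $(UD_A,VD_B,Y)$ with arbitrary $Y$ and arbitrary $U,V$ having orthonormal columns.

An *oblivious sketch of size $k$* consists of a random linear map $\mathcal L:\mathbb R^{n\times n}\to\mathbb R^k$, whose law does not depend on the instance, and a decoder. The decoder sees $\mathcal L,\mathcal L(Y),A,B$ and returns $\tilde M\in\mathbb R^{d\times d}$. It may be any measurable, possibly randomized, rule.

**Theorem 2.** *Let $0<\theta<1$, and let $s_1\ge\dots\ge s_n\ge0$ satisfy $s_1>0$ and*
$$\|s\|_2^2/s_1^2\ge C\theta^{-9}(r+\sqrt k).$$
*For every oblivious sketch of size $k$, which may depend on $s$, there is an instance such that*

$$\max_i|\sigma_i(R)-s_i|\le\frac{\theta\|s\|_2}{\sqrt n}\qquad\text{and}\qquad\mathbb E\|\tilde M-M\|\ge(1-\theta)\frac{\gamma\|s\|_2}{\sqrt k}.$$

*The bound remains true if the loss is truncated at $C\theta^{-2}\gamma\|s\|_2/\sqrt k$.*

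**Remark 3.** All instances within this tolerance satisfy $\|R\|_F\le(1+\theta)\|s\|_2$ and $\|R\|_2\le(1+\theta)s_1$. Hence, near every such spectrum, Algorithm 1 is optimal among all sketches of size $Tm^2$ up to a factor $1+O(\theta+\sqrt{r/m})$.

The truncated form also gives a statement in probability. With constant $s_i$ and $\theta=1/2$, the error is at least $C^{-1}\gamma\|R\|_2\sqrt{n/k}$ with probability at least $1/C$. So for small $\delta$, no oblivious sketch of size independent of $n$ satisfies (3).

Now let $0<\alpha\le\beta\le\sqrt n\,\alpha$. Let $\mathrm{OPT}_k$ be the infimum, over oblivious sketches of size $k$, of the worst expected error on instances with $\|R\|_2\le\alpha$ and $\|R\|_F\le\beta$. Define $\mathrm{OPT}_{m\times m}$ in the same way for sketches $\mathcal L(Y)=S_1^\top YS_2$, where $S_1,S_2\in\mathbb R^{n\times m}$ have any joint law and the decoder is arbitrary.

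**Theorem 3.** *Let $0<\theta<1$.*

*(a) If $Cr/\theta^3\le\sqrt k\le\theta^9n/C$ and $\beta^2/\alpha^2\ge Cr/\theta^3$, then*
$$\mathrm{OPT}_k=(1\pm\theta)\,\frac{\gamma\beta}{\sqrt k}.$$

*(b) If $Cr/\theta^2\le m\le\theta^9n/C$ and $\beta^2/\alpha^2\ge2r$, then*
$$\mathrm{OPT}_{m\times m}=(1\pm\theta)\,\frac{\gamma\sqrt{\beta^2+2m\alpha^2}}{m}.$$

*Algorithm 1 attains both upper bounds.*

**Remark 4.** The setting of (3), where only $\|R\|_2\le\alpha$ is known, is $\beta=\sqrt n\,\alpha$. For orthonormal $A,B$ and $1\ll r\ll\sqrt k\ll n$, the optimal spectral error is therefore
$$(2+o(1))\,\alpha\sqrt{rn/k}.$$
For general $\beta$ and $k=m^2$, the ratio of (b) to (a) is asymptotically $\sqrt{1+2m\alpha^2/\beta^2}$. A single two-sided sketch is thus asymptotically optimal exactly when $\beta^2/\alpha^2\gg m$.

## 4 Theoretical Analysis

We use four standard facts. Here $Z$ is a standard Gaussian matrix.

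**(F1)** For fixed $P,Q$, we have $\mathbb E\|PZQ\|_2\le\|P\|_F\|Q\|_2+\|P\|_2\|Q\|_F$. An $L$-Lipschitz function of $Z$ exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$ (Halko, Martinsson and Tropp 2011, Section 10).

**(F2)** If $Z$ is $m\times r$ with $m\ge r$, then $\mathbb E\sigma_{\min}(Z)\ge\sqrt m-\sqrt r$ (Davidson and Szarek 2001). For $r\ge2$ and $t\ge1$,
$$\Pr\{\|Z^\dagger\|_2\ge te\sqrt m/(m-r+1)\}\le t^{-(m-r+1)}$$
(Halko et al. 2011, Proposition A.3).

**(F3)** If $g,g'$ are centered Gaussian vectors with $\operatorname{Cov}g\preceq\operatorname{Cov}g'$, then $\mathbb Ef(g)\le\mathbb Ef(g')$ for convex $f$. Also $\gamma_2\le C\gamma$, by Kahane's inequality.

**(F4)** If $x$ has a smooth positive density $f$ with respect to the standard Gaussian measure, then $x$ can be coupled with a standard Gaussian $g$ so that $\mathbb E\|x-g\|_2^2\le\mathbb E\|\nabla\log f(x)\|_2^2$. This combines the inequalities of Gross (1975) and Talagrand (1996).

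### Proof of Theorem 1

Put $\alpha=\|R\|_2$, $\beta=\|R\|_F$, $q=\max\{p,2\}$ and $\eta=\sqrt{(r+q)/m}$. Let $U_\perp,V_\perp$ be orthonormal complements of $U,V$. Set $R_{12}=U^\top RV_\perp$, $R_{21}=U_\perp^\top RV$ and $R_{22}=U_\perp^\top RV_\perp$.

Consider one copy. The Gaussian matrix $P=S_1^\top U$ has full column rank almost surely and is independent of $S_1^\top U_\perp$. Hence
$$(S_1^\top A)^\dagger S_1^\top=D_A^\dagger(U^\top+\Omega_1Z_1U_\perp^\top),$$
where $\Omega_1=(P^\top P)^{-1/2}$, and $Z_1=\Omega_1P^\top S_1^\top U_\perp$ is standard Gaussian and independent of $\Omega_1$. Doing the same on the right gives

$$\hat M-M=\mathcal M\big(\Omega_1Z_1F+R_{12}Z_2^\top\Omega_2\big),\qquad F=R_{21}+R_{22}Z_2^\top\Omega_2,\tag{6}$$

with $\Omega_1,\Omega_2,Z_1,Z_2$ independent.

First, let $a_i=\|\Omega_i\|_2$ and $a=\|a_1\|_{L^q}$. By (F2), $\|a_1\|_{L^{2q}}\le C/\sqrt m$. (For $r=1$, append a column, which can only decrease $\sigma_{\min}$.) By (F1) and (F2), $\|(\sqrt m-\sigma_{\min}(P))_+\|_{L^{2q}}\le C\sqrt{r+q}$. Since $\sqrt m\,a_1\le1+a_1(\sqrt m-\sigma_{\min}(P))_+$, Cauchy–Schwarz gives

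$$a\le(1+C\eta)/\sqrt m.\tag{7}$$

Next, let $\Pi$ project onto the range of $R_{21}$, which has dimension at most $r$. From $\|F\|_2^2\le\|\Pi F\|_2^2+\|(I-\Pi)F\|_2^2$ we obtain

$$\|F\|_2\le\sqrt{\alpha^2+a_2^2\beta^2}+a_2\zeta,\qquad\zeta=\|\Pi R_{22}Z_2^\top\|_2+(\|R_{22}Z_2^\top\|_2-\beta)_+ .$$

By (F1), $\|\zeta\|_{L^q}\le C\alpha\sqrt{r+q}$.

Now restore the index $t$ and define

$$u^2=\sum_ta_{1t}^2(\alpha^2+a_{2t}^2\beta^2),\qquad v^2=\sum_ta_{1t}^2a_{2t}^2\zeta_t^2,\qquad\Delta=\sum_tR_{12}Z_{2t}^\top\Omega_{2t}.$$

Given everything except the $Z_{1t}$, the sum $\sum_t\Omega_{1t}Z_{1t}F_t$ is centered Gaussian with covariance at most $(u+v)^2I$. Let $G$ be an independent standard Gaussian matrix. By (F3) and the triangle inequality,

$$T(\mathbb E\|\bar M-M\|^p)^{1/p}\le(\mathbb E\|\mathcal M(uG+\Delta)\|^p)^{1/p}+\gamma_p\|v\|_{L^q}.$$

Given all the $\Omega_{it}$, the matrix $uG+\Delta$ is centered Gaussian with covariance at most $(u^2+\alpha^2\sum_ta_{2t}^2)I$. Apply (F3) again, followed by independence and the triangle inequality in $L^{q/2}$. The right side above is then at most

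$$\gamma_p\sqrt T\Big(\sqrt{2\alpha^2a^2+\beta^2a^4}+Ca^2\alpha\sqrt{r+q}\Big).$$

By (7), the first term in the parentheses is at most $(1+C\eta)\sqrt{\beta^2+2m\alpha^2}/m$, and the second is at most $C\eta\alpha/\sqrt m$. This proves (4).

For the spectral norm, (F1) gives $\gamma_p\le C\sqrt{r+p}\,\|A^\dagger\|_2\|B^\dagger\|_2$. Markov's inequality with $p=\max\{1,\log(1/\delta)\}$ gives (5). ∎

### Proof of Theorem 2

The proof rests on two lemmas, which are proved at the end of this section. The first says that linear measurements of a randomly rotated matrix look Gaussian after slight smoothing.

**Lemma 1.** *Let $n\ge3$ and $W_0=Q_1\Sigma Q_2^\top$, where $Q_1,Q_2$ are independent Haar orthogonal matrices and $\Sigma$ is diagonal with $\|\Sigma\|_F=n$ and stable rank $\rho$. Let $\mathcal L(Y)=(\langle L_i,Y\rangle)_{i\le k}$ for orthonormal $L_1,\dots,L_k\in\mathbb R^{n\times n}$. For $0<\theta<1$ and an independent standard Gaussian $Z$, put*
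$$W=\sqrt{1-\theta^2}\,W_0+\theta Z,\qquad w=\mathcal L(W).$$
*If $f_w$ is the density of $w$ and $\xi(w)=-\nabla\log f_w(w)-w$, then*
$$\mathbb E\|\xi(w)\|_2^2\le\frac{Ck^{3/2}}{\theta^2\rho}.$$

The second lemma concerns the random instance

$$A=UO_1^\top D_A,\qquad B=VO_2^\top D_B,\qquad Y=UXV^\top+W.\tag{8}$$

Here $U,V$ are independent uniform $n\times r$ matrices with orthonormal columns, and the noise $W$ may depend on them. The matrix $X\in\mathbb R^{r\times r}$ has independent $N(0,\sigma^2/\theta)$ entries and is independent of $(U,V,W)$. The matrices $O_1,O_2$ are Haar orthogonal, independent of each other and of everything else. For this instance,

$$M=\mathcal M\big(O_1(X+U^\top WV)O_2^\top\big),\qquad R=W-UU^\top WVV^\top.\tag{9}$$

**Lemma 2.** *Fix a linear map $\mathcal L$, $\sigma>0$ and $0<\theta\le1/2$, and let $\mathcal D=(U,V,\mathcal L(Y))$. Suppose that the law of $X$ given $\mathcal D$ has a smooth positive density $\pi$ with*
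$$\nabla\log\pi(X)=-(J+\theta\sigma^{-2}I)(X-\mu)+\Xi,$$
*where the matrix $\mu$ and the positive semidefinite operator $J$ on $\mathbb R^{r\times r}$ depend only on $\mathcal D$. Suppose also that*

$$\mathbb E\operatorname{tr}J\le\frac{r^2}{\sigma^2},\qquad\mathbb E\|\Xi\|_F^2\le\frac{\theta^7r^2}{\sigma^2},\qquad\mathbb E\|U^\top WV\|_2\le\theta\sigma\sqrt r.\tag{10}$$

*Then, for every event $\mathcal E$ of probability at least $1-\theta^3$ and every estimator $\tilde M(\mathcal D,O_1,O_2)$,*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\min\{\|\tilde M-M\|,\,3\sigma\gamma/\theta^2\}\big]\ge(1-C\theta)\sigma\gamma .$$

We now prove the theorem. It suffices to take $\theta\le1/2$ and prove the conclusions with $C\theta$ in place of $\theta$.

Write $\rho=\|s\|_2^2/s_1^2\le n$, and rescale so that $\|s\|_2=n\sqrt{1-\theta^2}$. Use (8) with $\sigma=n/\sqrt k$. Take $W$ from Lemma 1, independent of $U,V$, with $\Sigma=\operatorname{diag}(s)/\sqrt{1-\theta^2}$. Condition on the randomness of the sketch. By orthonormalizing the measurements, and adding more if necessary, we may assume that $\mathcal L$ is as in Lemma 1.

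Define $\mathcal T(X)=\mathcal L(UXV^\top)$, so that the observation is $y=\mathcal T(X)+w$. The posterior density is proportional to $\exp(-\theta\|X\|_F^2/2\sigma^2)\,f_w(y-\mathcal TX)$. It has the form required by Lemma 2, with

$$J=\mathcal T^*\mathcal T,\qquad\mu=(J+\theta\sigma^{-2}I)^{-1}\mathcal T^*y,\qquad\Xi=\mathcal T^*\xi(w).$$

For fixed $z\in\mathbb R^k$ we have $\mathcal T^*z=U^\top(\sum_iz_iL_i)V$, so $\mathbb E\|\mathcal T^*z\|_F^2=(r/n)^2\|z\|_2^2$. Thus $\mathbb E\operatorname{tr}J=r^2/\sigma^2$. Since $w$ is independent of $U,V$, Lemma 1 gives

$$\mathbb E\|\Xi\|_F^2\le\frac{r^2}{\sigma^2}\cdot\frac{C\sqrt k}{\theta^2\rho}\le\frac{\theta^7r^2}{\sigma^2}.$$

For the last condition in (10), realize $U,V$ as the polar factors of standard Gaussian $G_1,G_2\in\mathbb R^{n\times r}$. Then $\mathbb E[G_1\mid U]=\lambda U$ with $\lambda\ge\sqrt n-\sqrt r\ge\sqrt n/2$, and likewise for $V$. Jensen's inequality and two applications of (F1) give

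$$\mathbb E\|U^\top W_0V\|_2\le\frac4n\,\mathbb E\|G_1^\top W_0G_2\|_2\le\frac{8\sqrt r}n\big(\|\Sigma\|_F+\sqrt r\|\Sigma\|_2\big)\le16\sqrt r .$$

The matrix $U^\top ZV$ is standard Gaussian, so $\mathbb E\|U^\top WV\|_2\le18\sqrt r$. This suffices because $\sigma\ge C\theta^{-9}$.

Let $\mathcal E=\{\|Z\|_2\le3\sqrt n,\ \|U^\top WV\|_2\le\theta\sqrt n\}$. Its complement has probability at most $e^{-n/2}+18\theta^{-1}\sqrt{r/n}\le\theta^3$. On $\mathcal E$, equation (9) and Weyl's inequality give
$$|\sigma_i(R)-s_i|\le4\theta\sqrt n\le5\theta\|s\|_2/\sqrt n.$$

Apply Lemma 2 and average over the sketch. Neither the law of the instance nor $\mathcal E$ depends on the sketch. By Fubini's theorem, some fixed instance arising on $\mathcal E$ has expected truncated loss at least $(1-C\theta)\sigma\gamma$. Since $\|s\|_2/\sqrt k\le\sigma\le2\|s\|_2/\sqrt k$, the theorem follows. ∎

### Proof of Theorem 3

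Again it suffices to obtain factors $1\pm C\theta$ for $\theta\le1/2$. The upper bounds follow from Theorem 1 with $p=1$. In (b), take $T=1$. In (a), take $m=\lceil C'r/\theta^2\rceil$ and $T=\lfloor k/m^2\rfloor$, for a suitable absolute constant $C'$.

For the lower bound in (a), apply Theorem 2 with all $s_i=\beta/((1+\theta)\sqrt n)$. The resulting residual has all singular values at most $\beta/\sqrt n\le\alpha$, so the instance is admissible. This argument needs only $r+\sqrt k\le\theta^9n/C$. With $k=m^2$, it also proves (b) when $\beta^2/\alpha^2\ge m/\theta$.

It remains to prove (b) when $\beta^2/\alpha^2<m/\theta$. Use (8) with

$$W=a(Z_1V^\top+UZ_2^\top)+bZ_3,\qquad a=\frac\alpha{\sqrt n},\qquad b=\frac{\sqrt{\beta^2-2r\alpha^2}}n,$$

where $Z_1,Z_2\in\mathbb R^{n\times r}$ and $Z_3\in\mathbb R^{n\times n}$ are independent standard Gaussian matrices. Set

$$\sigma^2=\frac{2a^2n}m+\frac{b^2n^2}{m^2}=\frac{\beta^2+2(m-r)\alpha^2}{m^2}.$$

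In (9), the terms with $Z_1$ and $Z_2$ occupy the two off-diagonal blocks of $R$. Therefore
$$\|R\|_2\le a\max\{\|Z_1\|_2,\|Z_2\|_2\}+2b\|Z_3\|_2.$$
Here $b\sqrt n\le\alpha\sqrt{m/(\theta n)}\le\theta\alpha$. Also $\|R\|_F\le\|W\|_F$ and $\mathbb E\|W\|_F^2=\beta^2$, and $\|W\|_F$ is $\sqrt3a$-Lipschitz in $(Z_1,Z_2,Z_3)$. By (F1), the event
$$\mathcal E=\{\|R\|_2\le(1+C\theta)\alpha,\ \|R\|_F\le(1+C\theta)\beta\}$$
fails with probability at most $4e^{-\theta^2n/2}\le\theta^3$. The entries of $U^\top WV$ are independent Gaussians of variance $2a^2+b^2\le\sigma^2m/n$, which gives the last condition in (10).

Condition on the sketch. We may assume that $S_1,S_2$ have orthonormal columns. Let $x_i$ and $y_j$, for $i,j\le r$, be the squared singular values of $S_1^\top U$ and $S_2^\top V$. Express $S_1^\top YS_2$ and $X$ in the corresponding singular bases.

Given $U,V,X$, the entries of the sketch are then independent Gaussians. For $i,j\le r$, entry $(i,j)$ has mean $\sqrt{x_iy_j}X_{ij}$ and variance $a^2(x_i+y_j)+b^2$. The other entries do not involve $X$. So the posterior is Gaussian, $\Xi=0$, and $J$ has eigenvalues

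$$h(x_i,y_j),\qquad h(x,y)=\frac{xy}{a^2(x+y)+b^2}.$$

The function $h$ is concave in each variable. For independent uniform indices $i,j$, the variables $x_i,y_j$ are independent with mean $m/n$. Two applications of Jensen's inequality give $\mathbb E\operatorname{tr}J\le r^2h(m/n,m/n)=r^2/\sigma^2$.

Lemma 2 and Fubini's theorem now give an instance arising on $\mathcal E$ with error at least $(1-C\theta)\sigma\gamma$. The minimax error is homogeneous in $(\alpha,\beta)$, so enlarging both by $1+C\theta$ costs only that factor. Since $r/m\le\theta$, this proves (b). ∎

### Proof of Lemma 1

Let $w_0=\mathcal L(W_0)$. We first construct a $k\times k$ matrix $\tau$, depending on $W_0$, such that for all smooth $f$,

$$\mathbb E[w_0f(w_0)]=\mathbb E[\tau\nabla f(w_0)],\qquad\mathbb E\|\tau-I\|_F^2\le Ck^{3/2}/\rho.\tag{11}$$

**Integration by parts.** For $a<b$, let $E_{ab}=\mathbf e_a\mathbf e_b^\top-\mathbf e_b\mathbf e_a^\top$, and let $\partial_{ab}$ denote differentiation along $e^{tE_{ab}}W_0$ at $t=0$. By Haar invariance, every such derivative has mean zero. Since $\sum_{a<b}E_{ab}^2=-(n-1)I$, we have $\sum_{a<b}\partial_{ab}^2\langle L,W_0\rangle=-(n-1)\langle L,W_0\rangle$ for every matrix $L$. Integrating by parts gives

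$$\mathbb E[\langle L,W_0\rangle f(w_0)]=\sum_j\mathbb E[\Gamma(L,L_j)\,\partial_jf(w_0)],\tag{12}$$

where

$$\Gamma(L,L')=\frac{\sum_{a<b}\langle L,E_{ab}W_0\rangle\langle L',E_{ab}W_0\rangle}{n-1}=\frac{\operatorname{tr}(L^\top L'W_0^\top W_0)-\operatorname{tr}(LW_0^\top L'W_0^\top)}{n-1}.$$

The entries of $W_0$ are centered and uncorrelated with variance one, so $\mathbb E\Gamma(L,L')=\langle L,L'\rangle$. Right rotations give (12) with a second kernel $\Gamma'$, obtained by transposing $L,L',W_0$.

**Variance of the kernels.** Under $Q\otimes Q$, the space $\mathbb R^n\otimes\mathbb R^n$ splits into scalar, traceless symmetric and antisymmetric matrices. These are inequivalent, absolutely irreducible representations of the orthogonal group. Denote their projectors by $P_0,P_1,P_2$ and their dimensions by $d_0=1$ and $d_1,d_2\ge n^2/3$.

For a coefficient array $t$, write $\langle t,W_0\otimes W_0\rangle=\sum t_{ab,ce}(W_0)_{ac}(W_0)_{be}$. Schur orthogonality gives

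$$\operatorname{Var}\langle t,W_0\otimes W_0\rangle=\sum_{(i,j)\ne(0,0)}\frac{\|P_itP_j\|_F^2\,\|P_i(\Sigma\otimes\Sigma)P_j\|_F^2}{d_id_j}.$$

Here $\|\Sigma\otimes\Sigma\|_F^2=n^4$ and $\|(\Sigma\otimes\Sigma)P_0\|_F^2=\|\Sigma^2\|_F^2/n\le n^3/\rho$. So the variance is at most

$$9\|t\|_F^2+\frac3\rho\Big[\sum_{c,e}\Big(\sum_at_{aa,ce}\Big)^2+\sum_{a,b}\Big(\sum_ct_{ab,cc}\Big)^2\Big].$$

The first trace in $\Gamma$ has $t_{ab,ce}=\delta_{ab}(L^\top L')_{ce}$, so its variance is at most $15n^2\|L^\top L'\|_F^2/\rho$. The second has $t_{ab,ce}=L_{bc}L'_{ae}$, so its variance is at most $15\|L\|_F^2\|L'\|_F^2$. For $\|L\|_F,\|L'\|_F\le1$, we conclude that

$$\operatorname{Var}\Gamma(L,L')\le\frac{C\|L^\top L'\|_F^2}\rho+\frac C{n^2},\qquad\operatorname{Var}\Gamma'(L,L')\le\frac{C\|LL'^\top\|_F^2}\rho+\frac C{n^2}.\tag{13}$$

**Dividing the measurements.** Let $K=\sum_jL_jL_j^\top$, which has trace $k$. Let $\Pi$ project onto its eigenvectors with eigenvalue greater than $\sqrt k$, so that $\operatorname{rank}\Pi\le\sqrt k$. Define

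$$\tau_{ij}=\Gamma((I-\Pi)L_i,L_j)+\Gamma'(\Pi L_i,L_j).$$

By (12), the identity in (11) holds, and $\mathbb E\tau=I$. For the first summand,

$$\sum_{i,j}\|L_i^\top(I-\Pi)L_j\|_F^2=\operatorname{tr}\big((I-\Pi)K^2\big)\le k^{3/2}.$$

For the second, let $(u_a)$ be an orthonormal basis of the range of $\Pi$. For every unit vector $x$, Bessel's inequality gives
$$\sum_i\|\Pi L_ix\|_2^2=\sum_a\sum_i\langle L_i,u_ax^\top\rangle^2\le\sqrt k.$$
Hence

$$\sum_{i,j}\|\Pi L_iL_j^\top\|_F^2=\operatorname{tr}\Big[\Big(\sum_iL_i^\top\Pi L_i\Big)\Big(\sum_jL_j^\top L_j\Big)\Big]\le k^{3/2}.$$

Summing (13) gives $\mathbb E\|\tau-I\|_F^2\le C(k^{3/2}/\rho+k^2/n^2)$. Since $\sqrt k\le n$ and $\rho\le n$, this proves (11).

**Smoothing.** Write $w=\sqrt{1-\theta^2}\,w_0+\theta z$, where $z=\mathcal L(Z)$ is standard Gaussian and independent of $W_0$. For smooth compactly supported $f$, equation (11) and Gaussian integration by parts give

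$$\begin{aligned}\mathbb E[\xi(w)f(w)]&=\mathbb E\nabla f(w)-\mathbb E[wf(w)]\\&=-(1-\theta^2)\,\mathbb E[(\tau-I)\nabla f(w)]=-\frac{1-\theta^2}\theta\,\mathbb E[(\tau-I)z\,f(w)].\end{aligned}$$

Thus $\xi(w)=-\frac{1-\theta^2}\theta\mathbb E[(\tau-I)z\mid w]$. Jensen's inequality gives $\mathbb E\|\xi(w)\|_2^2\le\theta^{-2}\mathbb E\|\tau-I\|_F^2$. ∎

### Proof of Lemma 2

We may assume that $\theta$ is small, since otherwise the claim is trivial. We will test the error against a dual functional whose average over $O_1,O_2$ has small Frobenius norm.

**Step 1: averaging singular values in blocks.** Let $\ell=\lceil\theta^{-3}\rceil$. If $r\le\ell$, partition $\{1,\dots,r\}$ into singletons. Otherwise, partition it into $\ell$ consecutive blocks with sizes in $[r/(2\ell),2r/\ell]$. For a standard Gaussian $G\in\mathbb R^{r\times r}$, form $\tilde G$ by replacing each ordered singular value with the mean of its block. We claim that

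$$\mathbb E\|G-\tilde G\|_2\le C\theta\sqrt r.\tag{14}$$

Only $r>\ell$ needs proof. By bidiagonalization (Silverstein 1985), the numbers $\pm\sigma_i(G)$ are the eigenvalues of a $2r\times2r$ symmetric tridiagonal matrix with zero diagonal and independent off-diagonal entries $b_j\sim\chi_{r-\lfloor j/2\rfloor}$. Put $h=\lceil r/\sqrt\ell\rceil$ and $\omega=2\max_{j<h}|b_j-\sqrt r|$. Gaussian concentration gives $\mathbb E\omega\le C(h/\sqrt r+\sqrt{\log r})$.

The eigenvalues of the leading $h\times h$ submatrix are within $\omega$ of the points $2\sqrt r\cos(j\pi/(h+1))$, $1\le j\le h$. These points cut $[-2\sqrt r,2\sqrt r]$ into pieces of length at most $2\pi\sqrt r/h$. Detaching the submatrix is a rank-two perturbation, so it changes the number of eigenvalues in an interval by at most four.

Hence every interval of length $\lambda$ in $[0,2\sqrt r]$ contains at least $(\lambda-2\omega)h/(2\pi\sqrt r)-5$ singular values of $G$. The interval spanned by a block contains at most $2r/\ell$ of them, almost surely. It follows that

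$$\|G-\tilde G\|_2\le(\|G\|_2-2\sqrt r)_++2\omega+\frac{2\pi\sqrt r\,(2r/\ell+5)}h .$$

The expectation is at most $C(\sqrt{r/\ell}+\sqrt{\log r})\le C\sqrt r\,\ell^{-1/3}$, which proves (14).

**Step 2: the test functional.** Define $N(X)=\mathbb E_{O}\|\mathcal M(O_1XO_2^\top)\|$. This norm is orthogonally invariant, and $\mathbb EN(G)=\gamma$. Write $\|\cdot\|_*$ for the nuclear norm. Then
$$N(I)\|X\|_*/r\le N(X)\le N(I)\|X\|_2.$$
The left inequality follows by averaging over permutations of the singular values. The right one holds because every contraction is a convex combination of orthogonal matrices.

Hölder's inequality, with $\mathbb E\|G\|_F^2=r^2$ and $\mathbb E\operatorname{tr}[(G^\top G)^2]\le3r^3$, gives $\mathbb E\|G\|_*\ge r^{3/2}/\sqrt3$. Therefore

$$N(X)\le2\gamma\|X\|_2/\sqrt r.\tag{15}$$

For $F\in\mathbb R^{d\times d}$, let $\phi(F)$ be the subgradient of $\|\cdot\|$ at $F$ with least Frobenius norm. The map $\phi$ is odd and measurable, has dual norm at most one, and satisfies $\langle\phi(F),F\rangle=\|F\|$. Define $\bar\phi(X')\in\mathbb R^{r\times r}$ by

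$$\langle\bar\phi(X'),X\rangle=\mathbb E_O\big\langle\phi(\mathcal M(O_1X'O_2^\top)),\,\mathcal M(O_1XO_2^\top)\big\rangle .$$

Then $\langle\bar\phi(X'),X'\rangle=N(X')$, and (15) gives $\|\bar\phi(X')\|_*\le2\gamma/\sqrt r$. Haar invariance gives $\bar\phi(PX'Q^\top)=P\bar\phi(X')Q^\top$ for orthogonal $P,Q$.

Set $\psi(G)=\bar\phi(\tilde G)$. In the singular bases of $G$, the matrix $\tilde G$ is fixed by conjugation with every block-diagonal orthogonal matrix, and hence so is $\psi(G)$. Thus $\psi(G)$ is diagonal and constant on each block. Each block has size at least $r/(2\ell)$, so

$$\|\psi(G)\|_F\le\sqrt{2\ell/r}\,\|\psi(G)\|_*\le C\theta^{-3/2}\gamma/r.\tag{16}$$

Constancy on blocks also gives $\langle\psi(G),G\rangle=\langle\psi(G),\tilde G\rangle=N(\tilde G)$. By (14) and (15), its mean is at least $(1-C\theta)\gamma$.

By equivariance under signed permutations of rows and columns, $\mathbb E[\psi(G)_{ij}G_{i'j'}]$ vanishes unless $(i,j)=(i',j')$, and the remaining values are all equal. So for every positive semidefinite operator $\mathcal K$ on $\mathbb R^{r\times r}$,

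$$\mathbb E\langle\psi(G),\mathcal KG\rangle\ge(1-C\theta)\,\gamma\operatorname{tr}\mathcal K/r^2.\tag{17}$$

**Step 3: bounded estimators.** Let $H=J+\theta\sigma^{-2}I$ and $x=H^{1/2}(X-\mu)$. Note that $\|H^{-1/2}\|_2\le\sigma/\sqrt\theta$. Given $\mathcal D$, the density of $x$ relative to the standard Gaussian has logarithmic gradient $H^{-1/2}\Xi$.

Apply (F4) conditionally on $\mathcal D$, choosing the couplings measurably (Villani 2009, Corollary 5.22). We obtain a standard Gaussian $G$, independent of $\mathcal D$, with

$$\mathbb E\|x-G\|_F^2\le\frac{\sigma^2}\theta\,\mathbb E\|\Xi\|_F^2\le\theta^6r^2.\tag{18}$$

We construct it so that $(X,\mathcal D,G)$ is independent of $(O_1,O_2)$. By (18), $\mu=X-H^{-1/2}x$ is integrable.

Let $M_0=\mathcal M(O_1XO_2^\top)$, and let $M'$ be any bounded function of $(\mathcal D,O_1,O_2)$. The functional $\Phi=\phi(\mathcal M(O_1\tilde GO_2^\top))$ is odd in $G$, so it has mean zero given $(\mathcal D,O_1,O_2)$. The terms involving $M'$ and $\mu$ therefore vanish, and

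$$\mathbb E\|M_0-M'\|\ge\mathbb E\langle\Phi,M_0-M'\rangle=\mathbb E\langle\psi(G),H^{-1/2}G\rangle+\mathbb E\langle\psi(G),H^{-1/2}(x-G)\rangle .$$

By Jensen's inequality and (10), $\mathbb E\operatorname{tr}H^{-1/2}/r^2\ge\sigma/\sqrt{1+\theta}$. So (17) bounds the first term below by $(1-C\theta)\sigma\gamma$. By (16) and (18), the second term has absolute value at most
$$\frac{C\theta^{-3/2}\gamma}r\cdot\frac\sigma{\sqrt\theta}\cdot\theta^3r=C\theta\sigma\gamma.$$
Consequently,

$$\mathbb E\|M_0-M'\|\ge(1-C\theta)\sigma\gamma.\tag{19}$$

**Step 4: truncation.** Put $\Lambda=\sigma\gamma/\theta^2$. Take $M'=\tilde M$ if $\|\tilde M\|\le2\Lambda$, and $M'=0$ otherwise. If $\|M_0\|\le\Lambda$, then $\|M'-M_0\|\le\min\{\|\tilde M-M_0\|,3\Lambda\}$. If $\|M_0\|>\Lambda$, then $\|M'-M_0\|\le3\|M_0\|^2/\Lambda$. In both cases,

$$\|M'-M_0\|\le\mathbf 1_{\mathcal E}\min\{\|\tilde M-M\|,3\Lambda\}+\|M-M_0\|+3\Lambda\mathbf 1_{\mathcal E^c}+\frac{3\|M_0\|^2}\Lambda .$$

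By (9), (10) and (15), $\mathbb E\|M-M_0\|=\mathbb EN(U^\top WV)\le2\theta\sigma\gamma$. Next, $3\Lambda\Pr(\mathcal E^c)\le3\theta\sigma\gamma$. Finally, $\mathbb E\|M_0\|^2=\sigma^2\gamma_2^2/\theta$, so by (F3) the last term has mean at most $C\theta\sigma\gamma$. Taking expectations and using (19) completes the proof. ∎

## 5 Conclusions

We have replaced the compression bound of Qian et al. with one that holds for all residuals and in every norm. In the ranges of Theorems 2 and 3(a), no oblivious linear sketch and no decoder can improve its leading constant. The stable rank of the residual decides how the data should be compressed. One two-sided Gaussian sketch is asymptotically optimal when its width lies well between $r$ and the stable rank. Beyond that width, the same storage is better spent on an average of narrower sketches.

We have not optimized the power $\theta^{-9}$, and the leading constants are left undetermined when the width is comparable to $r$ or to $n$. The lower bounds also do not cover adaptive measurements, or measurements chosen after seeing $A$ and $B$. These are directions for future work.
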